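\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}

\def\capacity{\mathrm{cap}}
\def\supp{\mathrm{supp}}
\def\rank{\mathrm{rank}}
\def\sG{\mathcal{G}}
\def\sQ{\mathcal{Q}}
\def\mypar#1{{\medskip\noindent \textbf{#1}}}

\begin{document}

\title{Non-preemptive Connected Domatic Schedules\\ in Node-capacitated Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each node of a graph has a capacity, which limits the total time for which it
can be active. A connected domatic schedule switches nodes on and off so that
the active nodes always form a connected dominating set. Its lifetime is at
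most the minimum capacity $k$ of a node separator. When switching is
unrestricted, Ene, Korula and Vakilian obtain lifetime $\Omega(k)$ in graphs
that exclude a fixed minor and $\Omega(k/\ln n)$ in arbitrary $n$-node graphs.
We determine what remains of these guarantees when every node may be switched
on \emph{only once}.
\begin{itemize}
\item In planar graphs, and in every proper minor-closed family, lifetime
$\Omega(k)$ can still be achieved in polynomial time. A subgraph-closed family
admits such schedules for all capacities if and only if it excludes a
topological minor.
\item In general graphs the loss becomes polynomial. Up to polylogarithmic
factors, the best guarantee is $k/n^{1/3}$. With $b\le n$ activations per
node it is $k/(n/b)^{1/3}$.
\end{itemize}
\end{abstract}

\section{Introduction}
\label{sec:intro}

Throughout, $G=(V,E)$ is a connected undirected graph on $n$ nodes that is not
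complete, and each node $v$ has a rational capacity $\capacity(v)\ge0$. A
\emph{connected dominating set} (CDS) is a set of nodes that induces a
connected subgraph and contains a neighbor of every other node. A
\emph{separator} is a set of nodes whose deletion disconnects $G$. We write
$k$ for the minimum capacity of a separator, and we assume that $k>0$.

A \emph{schedule with $b$ activations} gives each node $v$ a set $J(v)$ of
times at which it is active. This set is a union of at most $b$ half-open
intervals of total length at most $\capacity(v)$. The schedule has
\emph{lifetime} $T$ if the active nodes form a CDS at every time in $[0,T)$.
It is \emph{non-preemptive} if $b=1$. Every CDS meets every separator, so the
lifetime is never more than $k$.

In a wireless network the CDS is the routing backbone, and the capacities are
battery lives. Ene, Korula and Vakilian \cite{EKV} studied how long such a
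network can be kept alive by rotating among backbones. They constructed
fractional CDS packings of size $\Omega(k)$ in proper minor-closed families and
of size $\Omega(k/\ln n)$ in general. Running the sets of a packing one after
another gives a schedule, but one that may wake the same node many times.

The non-preemptive model is well established for coverage without
connectivity. It is the \emph{sensor cover} problem of Buchsbaum et al.\
\cite{BEJVY}, who also asked how the preemptive and non-preemptive models
differ. For coverage, random starting times lose only a logarithmic factor, and
Gibson and Varadarajan \cite{GV} obtained constant factors in several geometric
settings. For connected backbones with equal capacities, the problem amounts to
finding disjoint connected dominating sets, and a $k$-connected graph has
$\Omega(k/\ln^2n)$ of them \cite{CGK,CGGHK}. Thus unequal batteries alone, or
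connectivity alone, cost at most a polylogarithmic factor. We know of no
earlier bounds for the two together.

Our first result is that preemption is unnecessary when a minor is excluded.
The nodes do not even need a common clock.

\begin{theorem}\label{thm:minor}
Let $\sG$ be a proper minor-closed family. For node-capacitated graphs in
$\sG$, a non-preemptive schedule of lifetime $T=\Omega(k)$ can be computed in
polynomial time. The constant depends only on $\sG$.

The schedule consists of a set $H$ of permanently active nodes and disjoint
groups $B_1,\dots,B_p$ of other nodes, with at most two nodes of each group
active at a time. For \emph{any} times $\tau_1,\dots,\tau_p\in[0,T)$, the set
$H$ and the nodes of $B_i$ active at time $\tau_i$, for $i=1,\dots,p$,
together form a CDS.
\end{theorem}

A schedule is in particular a fractional packing, so this strengthens the main
theorem of \cite{EKV}, with a worse constant. For integer capacities, the sets
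active at integer times form an integral packing. We also identify all the
subgraph-closed families in which a linear lifetime is possible.

\begin{theorem}\label{thm:dichotomy}
Let $\sG$ be a family of graphs closed under taking subgraphs. The following
are equivalent.
\begin{enumerate}[(i)]
\item For some $c>0$, every node-capacitated graph in $\sG$ has a
non-preemptive schedule of lifetime $ck$.
\item For some $h$, no graph in $\sG$ contains a subdivision of $K_h$.
\end{enumerate}
\end{theorem}

For example, the theorem covers all graphs of bounded degree. It asserts
existence only, since one step of its proof uses a theorem for which we do not
have a polynomial time algorithm.

In general graphs, by contrast, the bound $\Omega(k/\ln n)$ depends on frequent
switching. The next two theorems give the tradeoff between switching and
lifetime, up to polylogarithmic factors.

\begin{theorem}\label{thm:general}
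There is a randomized polynomial time algorithm that, given a node-capacitated
graph and an integer $1\le b\le n$, finds with probability at least $1-1/n$ a
schedule with $b$ activations and lifetime
$\Omega\bigl(k\,(b/n)^{1/3}/\ln^6 n\bigr)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For all integers $b\ge1$ and $r\ge18$, there is a graph with integer capacities
and $n=\Theta(br^3\ln(br))$ nodes that has an integral packing of $k$ connected
dominating sets, but in which every schedule with $b$ activations has lifetime
less than
\[ 17k/r=O\bigl(k\,(b\ln n/n)^{1/3}\bigr). \]
\end{theorem}

Finally, Theorem~\ref{thm:minor} relies on \emph{all} separators being large,
and it has no Steiner analogue. In Proposition~\ref{prop:steiner} we show that
the corresponding statement fails already for two terminals in graphs of
treewidth three.

\mypar{Other related work:}
Dragani\'c and Krivelevich \cite{DK} found the asymptotic number of disjoint
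connected dominating sets in random regular graphs. Bar-Noy, Baumer and Rawitz
\cite{BBR} studied sensors on a line that can be set only once. Abed et al.\
\cite{Abed} compared preemptive and non-preemptive schedules for edge
maintenance, where the goal is to keep two nodes connected.

Our proofs build on several earlier ideas. Chekuri and Korula \cite{CK} pack
Steiner trees in planar graphs by repeatedly merging terminals that have many
parallel connections; see also \cite{ACJ}. Counting adjacencies between nodes
and connected sets is central to the work of Demaine, Hajiaghayi and Klein
\cite{DHK}. Our rounding lemma is an iterated relaxation in the style of
\cite{BF,LRS}, and it interleaves rounding with contraction as in \cite{HKZ}.
For capacities on edges, the scheduling step is supplied by a theorem of van
den Heuvel and Thomass\'e \cite{HT}. The method of joining the components of a
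dominating set in rounds, along paths with at most two inner nodes, is due to
Censor-Hillel, Ghaffari and Kuhn \cite{CGK}.

\section{Algorithm for non-preemptive schedules in sparse families of graphs}
\label{sec:sparse}

In this section we prove Theorem~\ref{thm:minor} and the implication from (ii)
to (i) in Theorem~\ref{thm:dichotomy}. We write $\Gamma(S)$ for the nodes
outside $S$ with a neighbor in $S$, and $\Gamma^+(v)$ for the closed
neighborhood of $v$. We begin with two standard facts that hold in every graph.

\begin{prop}\label{prop:blocker}
Every closed neighborhood contains a separator. A set of nodes is a CDS if and
only if it meets every separator.
\end{prop}
\begin{proof}
Either $\Gamma(v)$ is a separator or $\Gamma^+(v)=V$, which gives the first
claim. A connected set that misses a separator $S$ lies in one component of
$G-S$ and does not dominate the others. Conversely, suppose that $X$ meets
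every separator. It is dominating by the first claim. If $C$ were one of
several components of $G[X]$, then $\Gamma(C)$ would be a separator that misses
$X$.
\end{proof}

\begin{lemma}\label{lem:stars}
Consider a bipartite graph with node capacities in $[0,\infty]$ in which no
edge joins two nodes of infinite capacity. Let $\mu$ be the minimum capacity of
a vertex cover. In polynomial time we can find node-disjoint stars and
non-negative weights on their edges such that the total weight is at least
$\mu/2$ and the weight at each node is at most its capacity.
\end{lemma}
\begin{proof}
The max-flow min-cut theorem gives edge weights of total $\mu$ that respect the
capacities. By shifting weight alternately around cycles, we may assume that
their support is a forest. Root each tree, and classify the edges by the parity
of the depth of their upper end. Each class is a union of disjoint stars, and
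we keep the heavier class.
\end{proof}

Let $d$ be a positive integer. We call $G$ \emph{$d$-sparse} if the following
holds for every collection $\sQ$ of disjoint connected node sets and every set
$X$ disjoint from them: there are at most $d(|X|+|\sQ|)$ pairs
$(x,Q)\in X\times\sQ$ with $x\in\Gamma(Q)$. We call $G$
\emph{$d$-minor-sparse} if every simple minor of $G$ has at most $d$ times as
many edges as nodes. The second property implies the first. In a proper
minor-closed family, all graphs are $d$-minor-sparse for a common $d$
\cite{Kostochka}.

\begin{prop}\label{prop:topological}
A graph with no subdivision of $K_h$ is $10h^2$-sparse.
\end{prop}
\begin{proof}
We use two known results. A graph of average degree at least $4\ell$ has an
$\ell$-connected subgraph \cite{Mader}. In a $10\ell$-connected graph, any
$\ell$ disjoint pairs of nodes can be joined by disjoint paths \cite{TW}.

If $X$ and $\sQ$ violate the bound, their bipartite adjacency graph has a
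$5h^2$-connected subgraph. In this subgraph choose $h$ nodes of $X$, and choose
$h-1$ neighbors of each, all distinct. After the $h$ nodes are deleted, the
subgraph is still $10\binom h2$-connected. We can therefore join the chosen
neighbors in pairs to obtain a subdivision of $K_h$ whose branch nodes lie in
$X$. Replacing each $Q\in\sQ$ that it uses by a path in $G[Q]$ gives a
subdivision of $K_h$ in $G$.
\end{proof}

Both of our goals thus follow from the next theorem.

\begin{theorem}\label{thm:sparse}
A $d$-sparse graph has a non-preemptive schedule of lifetime $\Omega(k/d^4)$.
If the graph is $d$-minor-sparse, such a schedule can be found in polynomial
time, in the form described in Theorem~\ref{thm:minor}.
\end{theorem}

For the rest of the section $G$ is $d$-sparse, and
\[ D=8d,\qquad K=\frac{k}{150d},\qquad \lambda=\frac{K}{2D^2(4d+3)}. \]
The lifetime will be $\lambda$. A node is \emph{heavy} if its capacity is at
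least $\lambda$, and \emph{light} otherwise. The set $H$ of heavy nodes stays
active throughout, so we reset their capacities to $\infty$. We also use an
artificial heavy node $*$, which is not part of $G$ and is regarded as
belonging to every active set.

The proof replaces the node-capacitated graph by an edge-capacitated one. A
\emph{link} is a star that either lies in $G$ or has center $*$ and leaves in
$V$, together with weights $f\ge0$ on its edges such that the weight at each
node is at most its capacity. The weight of the link is the sum of these
weights. A link is \emph{live} in a set $X$ if $X$ contains both ends of one of
its edges. A \emph{link system} is a loopless multigraph $M$, whose edges are
links, with the following property:
\begin{quote}
If $H\subseteq X\subseteq V$ and the links live in $X$ form a connected
spanning subgraph of $M$, then $X$ is a CDS of $G$.
\end{quote}
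An edge-weighted multigraph is \emph{$s$-strong} if, for every partition of its
vertices into $q$ classes, the edges between different classes have total
weight at least $s(q-1)$. A partition is \emph{tight} if equality holds.

There are three steps. We build a strong link system in which each light node
lies in few links. We then make the links disjoint. Finally, we schedule the
links. The following properties of strength are standard; $M/S$ denotes the
result of contracting $S$ and deleting loops.

\begin{prop}\label{prop:strong}
Let $M$ be a loopless multigraph on $p$ vertices with rational weights $w\ge0$,
and let $s>0$ be rational.
\begin{enumerate}[(a)]
\item If $p\ge2$ and the total weight is at least $s(p-1)$, then $M[S]$ is
$s$-strong for some $S$ with $|S|\ge2$.
\item If $M$ is $s$-strong, so is $M/S$. If $M[S]$ and $M/S$ are $s$-strong, so
is $M$.
\item If $M$ is $s$-strong, then $w\ge sy$ for some rational convex combination
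$y$ of spanning trees.
\item If $M$ is $s$-strong, take for each tight partition the incidence vector
of its crossing edges of positive weight. These vectors span a space of
dimension at most $p-1$.
\end{enumerate}
\end{prop}
\begin{proof}
For (a), take a minimal $S$ with $|S|\ge2$ that induces weight at least
$s(|S|-1)$. The classes of a partition of $S$ into $q\ge2$ classes induce total
weight at most $s(|S|-q)$, and the remaining weight crosses.

The first claim of (b) is immediate. For the second, consider a partition into
$q$ classes, of which $q'$ meet $S$. The crossing edges inside $S$ weigh at
least $s(q'-1)$. Uniting those $q'$ classes shows that the other crossing edges
weigh at least $s(q-q')$.

Part (c) is the tree packing theorem of Tutte and Nash-Williams
\cite{Tutte,NW}, applied after clearing denominators.

For (d), take $y$ as in (c). Call a set $F\subseteq\supp(y)$ \emph{full} if
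$y(F)=\rank(F)$ in the graphic matroid. By submodularity, full sets are closed
under union and intersection. Their incidence vectors are therefore spanned by
those of a maximal chain of full sets (see \cite{LRS}). The integer $y(F)$
strictly increases along a chain, so this span has dimension at most $p-1$. Now
let $C$ be the set of crossing edges of a tight partition with $q$ classes. We
have $q-1\le y(C)\le w(C)/s=q-1$. Hence $w=sy$ on $C$, and
$\supp(y)\setminus C$ has $y$-value $p-q$ and is full. The set
$C\cap\supp(w)$ is the difference of the full sets $\supp(y)$ and
$\supp(y)\setminus C$, so its incidence vector lies in the span.
\end{proof}

The first step is the following lemma.

\begin{lemma}\label{lem:system}
There is a $(K/2)$-strong link system $M$ in which every light node lies in at
most $D$ links. If $G$ is $d$-minor-sparse, then $M$ can be found in polynomial
time and can be taken to be a star with parallel edges.
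\end{lemma}
\begin{proof}
We maintain a partition of $V$ into connected \emph{parts}. A part that
contains a heavy node is a \emph{cluster}. Every other part is a single light
node, which we call \emph{loose}. Initially the clusters are the components of
$G[H]$. Let $\deg(v)$ be the number of parts, other than its own, in which $v$
has a neighbor. A light node $v$ is \emph{blocked} if it is loose or if
$\deg(v)>D$. All other nodes, including the heavy ones, are \emph{usable}.

For distinct clusters $A$ and $B$, let $\mu(A,B)$ be the minimum capacity of a
vertex cover of the edges between usable nodes of $A$ and usable nodes of $B$.
This is finite, because heavy nodes in different parts are not adjacent. We
apply the following two operations as long as possible. Each records a
$(K/2)$-strong multigraph, called a \emph{piece}.

\mypar{Absorb.} Suppose that the usable neighbors of a loose node $t$ in a
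cluster $A$ have total capacity at least $K$. Form a link with center $*$ and
these neighbors as leaves, giving the edge to $v$ weight
$\min\{\capacity(v),K\}$. Record a piece with two vertices joined by this link,
and add $t$ to $A$.

\mypar{Merge.} Suppose that a set of at least two clusters is $K$-strong under
the weights $\mu$. Apply Lemma~\ref{lem:stars} to each pair $A,B$ in the set,
and regard the resulting stars as parallel links between $A$ and $B$. Record
this multigraph as a piece, and unite the clusters. If $G$ is $d$-minor-sparse,
we allow this operation only for sets of two clusters.

\medskip
We claim that an operation applies whenever the number $m$ of parts is at least
two. Suppose that none does.

We first count the blocked nodes. Let $W$ be the set of light nodes with
$\deg(v)>D$, and let $\sigma=\sum_{v\in W}\deg(v)$. Put each part into $\sQ$
independently with probability $1/2$, and let $X$ consist of the nodes of $W$
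whose own part is not in $\sQ$. Taking expectations in the definition of
sparsity gives
\[ \frac\sigma4\le\frac{d(|W|+m)}2\le\frac\sigma{16}+\frac{dm}2. \]
Thus $\sigma\le8dm/3$ and $|W|\le m/3$. For a part $P$, let $\beta(P)$ be the
number of blocked nodes in $P\cup\Gamma(P)$. A blocked node $v$ is counted for
$\deg(v)+1$ parts, and the blocked nodes outside $W$ are loose. Therefore
\begin{equation}\label{eq:blocked}
\sum_P\beta(P)\le\sigma+|W|+(D+1)m\le12dm.
\end{equation}
Since no merge applies, we also have
\begin{equation}\label{eq:mu}
\sum_{\{A,B\}}\mu(A,B)\le dKm.
\end{equation}
When all merges are allowed, this follows from
Proposition~\ref{prop:strong}(a). In the minor-sparse case, each term is less
than $K$ and at most $dm$ terms are non-zero.

Next we find a separator at many of the parts. Let $t\notin W$ be loose. Its
usable neighbors lie in at most $D$ clusters, and it cannot be absorbed. Hence
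\begin{equation}\label{eq:loose}
k\le\capacity(\Gamma^+(t))\le\lambda\beta(\{t\})+DK.
\end{equation}
Now suppose that there are at least two clusters, and let $A$ be one of them.
Take the blocked nodes in $A\cup\Gamma(A)$, together with a cover attaining
$\mu(A,B)$ for each other cluster $B$. This set consists of light nodes and
meets every edge leaving $A$. Both $A$ and its complement contain a heavy node,
so the set is a separator, and
\begin{equation}\label{eq:cluster}
k\le\lambda\beta(A)+\sum_{B\ne A}\mu(A,B).
\end{equation}
One of \eqref{eq:loose} and \eqref{eq:cluster} holds for every part except the
loose nodes in $W$ and possibly one cluster. This accounts for at least
$m-m/3-1\ge m/6$ parts. Summing over them and using \eqref{eq:blocked} and
\eqref{eq:mu}, we get
\[ km/6\le12d\lambda m+8dKm+2dKm\le22dKm. \]
This contradicts $k=150dK$ and proves the claim. The process therefore ends
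with the single cluster $V$.

Form $M$ from disjoint copies of the pieces by choosing one vertex in each and
identifying the chosen vertices. It is $(K/2)$-strong by
Proposition~\ref{prop:strong}(b). In the minor-sparse case every piece has two
vertices, so $M$ is a star with parallel edges, and each operation can be found
by maximum flow computations.

The value $\deg(v)$ never increases. When a light node $v$ is first placed in a
link, we have $\deg(v)\le D$. An operation that places it in $j$ links decreases
$\deg(v)$ by at least $j$. So $v$ lies in at most $D$ links.

It remains to check that $M$ is a link system. Let $X\supseteq H$ be a set whose
live links connect $M$. They then connect every piece. We show by induction on
the operations that, for each cluster $A$, some component $C_A$ of $G[X]$
satisfies $A\subseteq C_A\cup\Gamma(C_A)$. Note that this implies
$A\cap X\subseteq C_A$. The statement holds initially. When $t$ is absorbed
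into $A$, the recorded link is live, so $t$ has a neighbor in
$A\cap X\subseteq C_A$. In a merge, a live link between $A$ and $B$ gives an
edge of $G$ between $A\cap X$ and $B\cap X$, so $C_A=C_B$. Hence all the merged
clusters have the same component. For the final cluster $V$, the statement says
that $X$ is a CDS.
\end{proof}

In the second step, each light node commits to one of its links. A random
choice does not suffice, because $K/\lambda$ is a constant while $M$ may be
arbitrarily large. We use the following rounding lemma instead.

\begin{lemma}\label{lem:round}
Let $M$ be a loopless multigraph with base weights $a_0\ge0$, and let
$s>\lambda$. Each of finitely many agents has a finite set of options. An
option is a non-negative weight vector on the edges of $M$ whose entries sum to
at most $\lambda$. All data are rational. Suppose that $M$ becomes $s$-strong
when each agent adds some convex combination of its options to $a_0$. Then each
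agent can add a single option so that $M$ becomes $(s-\lambda)$-strong. If $M$
is a star with parallel edges, these options can be found in polynomial time.
\end{lemma}
\begin{proof}
We use induction on the number $p$ of vertices, the case $p=1$ being trivial.
Let $z$ list the coefficients of the agents' convex combinations, and let
$w(z)$ be the resulting weights. The vectors $z$ for which $w(z)$ is $s$-strong
form a non-empty polytope. Let $z$ be a vertex of it. Call an agent
\emph{undecided} if two of its options have positive coefficients.

There are at most $p-1$ undecided agents. Otherwise, by shifting mass between
two such options of each, we obtain a space of perturbations of $z$ of
dimension at least $p$. These perturbations change only edges of positive
weight. By Proposition~\ref{prop:strong}(d), some non-zero perturbation keeps
all tight partitions tight. Small multiples of it of either sign are feasible,
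which is impossible at a vertex.

Fix the options of the decided agents, and let $a_0'$ be the sum of $a_0$ and
these options. The total weight of $w(z)$ is at least $s(p-1)$, and the
undecided agents contribute at most $\lambda(p-1)$ of it. By
Proposition~\ref{prop:strong}(a), some $M[S]$ with $|S|\ge2$ is
$(s-\lambda)$-strong under $a_0'$. The multigraph $M/S$ is still $s$-strong
under $w(z)$. Apply the induction hypothesis to $M/S$, with base weights $a_0'$
and the undecided agents. Under the resulting weights both $M[S]$ and $M/S$ are
$(s-\lambda)$-strong, and hence so is $M$.

If $M$ is a star with parallel edges, strength is expressed by one inequality
for each parallel class. We can take $S$ to be the two ends of one class, and
$M/S$ is again such a star. The procedure then solves at most $p-1$ explicit
linear programs whose coefficients are sums of the input data.
\end{proof}

\begin{corollary}\label{cor:disjoint}
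There is a $2\lambda$-strong link system in which every light node lies in at
most one link. If $G$ is $d$-minor-sparse, it can be found in polynomial time
and can be taken to be a star with parallel edges.
\end{corollary}
\begin{proof}
Start with the system of Lemma~\ref{lem:system}. For each light node $v$ that
lies in a link, let $(z_{v,\ell})_\ell$ be the uniform distribution on the
links $\ell$ containing it. For heavy $v$, put $z_{v,\ell}=1$. Give each link
$\ell$ the weight
\[ w_\ell(z)=\sum_{uv\in\ell}f(uv)\,z_{u,\ell}\,z_{v,\ell}. \]
These weights make $M$ $s$-strong for $s=K/(2D^2)=(4d+3)\lambda$.

Sparsity, applied with singleton sets, shows that every bipartite subgraph of
$G$ has average degree at most $2d$. So every subgraph has average degree at
most $4d$, and a greedy algorithm colors $G$ properly with $4d+1$ colors. We
treat the colors one at a time. The agents are the light nodes of the current
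color that lie in a link. No edge of a link joins two agents, so $w(z)$ is an
affine function of their distributions, with non-negative coefficients. The
option $\ell$ of an agent $v$ adds total weight at most
$\capacity(v)<\lambda$. By Lemma~\ref{lem:round}, we can make these
distributions integral at a loss of $\lambda$ in strength.

After all colors are treated, each light node in a link has chosen one link,
and $M$ is $2\lambda$-strong under $w(z)$. Delete from each link the edges that
have a light end that did not choose it, and discard isolated nodes and empty
links. The weight of $\ell$ is now $w_\ell(z)$. These deletions cannot make a
link live, so we still have a link system.
\end{proof}

The third step uses the following theorem. It is not needed in the minor-sparse
case.

\begin{theorem}[van den Heuvel and Thomass\'e \cite{HT}]\label{thm:cyclic}
Let $N$ be a positive integer, and let $\omega$ be non-negative integer weights
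on the elements of a matroid such that $\omega(F)\le N\cdot\rank(F)$ for every
set $F$. Then each element $e$ can be assigned $\omega(e)$ cyclically
consecutive positions of the cycle $(1,\dots,N)$ so that the elements assigned
to each position form an independent set.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $M$ be the system of Corollary~\ref{cor:disjoint}, with link weights $w$.
We first assign each link $\ell$ an interval $I_\ell\subseteq[0,\lambda)$ of
length at most $w_\ell$, possibly empty, so that at every time in $[0,\lambda)$
the links whose intervals contain that time connect $M$.

If $M$ is a star with parallel edges, each parallel class has weight at least
$2\lambda$. We lay its links end to end until $[0,\lambda)$ is covered.

In general, take a rational convex combination $y$ of spanning trees with
$2\lambda y\le w$. Apply Theorem~\ref{thm:cyclic} to the graphic matroid of $M$
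with $\omega=Ny$, where $N$ is a common denominator. Each position receives a
forest. The average size of these forests is that of a spanning tree, so all of
them are spanning trees. Identify the cycle with a circle $[0,2\lambda)$. Each
link $\ell$ then occupies an arc of length at most $w_\ell$. If the arc contains
$[\lambda,2\lambda)$, then $w_\ell\ge\lambda$, and we set $I_\ell=[0,\lambda)$.
Otherwise the intersection of the arc with $[0,\lambda)$ is an interval, which
we take as $I_\ell$.

Now divide each $I_\ell$ into consecutive subintervals, one of length at most
$f(e)$ for each edge $e$ of $\ell$. A light leaf is active during the
subinterval of its edge, and a light center is active during all of $I_\ell$.
Heavy nodes are active during $[0,\lambda)$. Each light node lies in at most one
link, so the schedule is non-preemptive and respects the original capacities.
The link $\ell$ is live throughout $I_\ell$, so the lifetime is
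$\lambda=\Omega(k/d^4)$.

In the minor-sparse case, let the groups $B_i$ be the sets of light nodes in the
parallel classes of $M$. At any time, a group has at most two active nodes, and
together with $H$ they make one link of its class live. Any choice of one link
from each class connects $M$. This gives the last assertion of
Theorem~\ref{thm:minor}.
\end{proof}

\section{Algorithm for schedules in general graphs}
\label{sec:general}

In this section we prove Theorem~\ref{thm:general}. Joining two components of a
dominating set may require two adjacent nodes to be active together. If one of
them has a large capacity, random starting times make this happen often enough.
If both have small capacities, we coordinate them in unit time slots, and we
waste only a limited part of their batteries. Balancing the two cases gives the
exponent $1/3$.

Let $R=\lceil100\ln n\rceil$. We use the Chernoff bound in the following form:
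if $\xi$ is a sum of independent indicators and $a\ge6\,\mathbb E[\xi]$, then
$\Pr[\xi\ge a]\le2^{-a}$. The key lemma concerns a single moment in time, and we
will apply it twice.

\begin{lemma}\label{lem:sample}
Let $c:V\to[0,\infty]$ give every separator a total of at least $\kappa$, and
let $H=\{v:c(v)=\infty\}$. Let $0<U\le\kappa$ be such that $c(v)\le U$ for all
$v\notin H$. Call $v$ \emph{small} if $c(v)<U^2/\kappa$. Let
$Z_1,\dots,Z_{2R}$ be independent random sets, each containing every
$v\notin H$ independently with probability $c(v)/U$. There is a randomized
polynomial time procedure that, given these sets, finds a set $Y$ of small
nodes with the following properties.
\begin{enumerate}[(a)]
\item Conditioned on any outcome of $Z_1,\dots,Z_{2R}$, we have
$\Pr[v\in Y]\le2Rc(v)/\kappa$ for every $v$.
\item With probability at least $1-n^{-4}$, the set
$H\cup Y\cup Z_1\cup\dots\cup Z_{2R}$ is a CDS.
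\end{enumerate}
\end{lemma}
\begin{proof}
Start with $Y=\emptyset$ and $X=H\cup Z_1\cup\dots\cup Z_R$. Every closed
neighborhood has $c$-value at least $\kappa\ge U$. So $X$ fails to be
dominating with probability at most $ne^{-R}$, and in that case we stop.
Otherwise we perform the following round for $i=R+1,\dots,2R$, stopping if
$G[X]$ is connected.

Attach each node outside $X$ to an adjacent component of $G[X]$. This
partitions $V$ into parts, one for each component. For a part $A$, consider the
bipartite graph of edges leaving $A$, with capacity $\infty$ on $X$ and
capacity $c$ elsewhere. No such edge has both ends in $X$, and a vertex cover
that avoids $X$ is a separator. Lemma~\ref{lem:stars} therefore gives stars for
$A$, with edge weights $f$ of total at least $\kappa/2$. Each of their edges
has an \emph{inner} end in $A$ and an \emph{outer} end. Call the edge
\emph{small} if each end is small or lies in $X$, and \emph{large} otherwise.

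We select some small edges at random. Each $v\notin X$ draws a uniform number
$\theta_v\in[0,\kappa)$. For each part $A$, the small edges of $A$ with outer
end $v$ receive disjoint subintervals of $[0,c(v))$, whose lengths are their
weights. Such an edge is selected if its subinterval contains $\theta_v$. A
small edge $e$ whose outer end lies in $X$ is selected independently with
probability $f(e)/\kappa$. We add to $Y$ all ends of selected edges that lie
outside $X$. The round finishes by adding $Y\cup Z_i$ to $X$.

A node $v\notin X$ is the outer end of a selected edge only if
$\theta_v<c(v)$. It can be an inner end only for its own part, so it is the
inner end of a selected edge with probability at most $c(v)/\kappa$. Summing
over the rounds proves (a).

For (b), condition on the state before round $i$, and fix a part $A$. If both
ends of one of its edges are in $X$ after the round, then its component has
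joined another one. If the small edges of $A$ weigh at least $\kappa/4$, the
probability that none of them is selected is at most $e^{-1/4}$.

Otherwise the large edges weigh at least $\kappa/4$, and we keep only these.
Break each star centered in $X$ into single edges, each centered at its other
end. The stars are now disjoint outside $X$, and their centers lie outside $X$.
Consider a star with center $v$ and weight $g$, so that $g\le c(v)\le U$.
\begin{itemize}
\item If $v$ is not small, then $v\in Z_i$ with probability at least
$U/\kappa$. Independently, some leaf lies in $X\cup Z_i$ with probability at
least $1-e^{-g/U}\ge g/(2U)$.
\item If $v$ is small, then its leaves are outside $X$ and are not small. We
have $v\in Z_i$ with probability at least $g/U$. Independently, a given leaf
lies in $Z_i$ with probability at least $U/\kappa$.
\end{itemize}
In both cases $X\cup Z_i$ contains an edge of the star with probability at
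least $g/(2\kappa)$. These events are independent for different stars, so all
of them fail with probability at most $e^{-1/8}$.

Each component thus joins another with probability at least $1/10$. No new
component appears, because $X$ is dominating. Hence a round multiplies the
number of components, less one, by at most $0.95$ in expectation. The total
failure probability is at most $ne^{-R}+n(0.95)^R\le n^{-4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Scale the capacities so that $k=4n$. Round those less than one to zero, and
round the others down to powers of two. Every separator still has capacity at
least $n$. It suffices to achieve lifetime $\Omega((bn^2)^{1/3}/R^6)$ in these
units. By Proposition~\ref{prop:blocker} the nodes of positive capacity form a
CDS, which gives lifetime one. We may therefore assume that
$(bn^2)^{1/3}\ge(2R)^6$.

Let $s=(2R)^5$, and let $T$ be the largest power of two for which
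\[ U:=2RsT\le(bn^2)^{1/3}. \]
Note that $T\ge1$ and $U\le n$. We will achieve lifetime $T$. Divide $[0,T)$
into unit \emph{slots}. The set $H$ of nodes with capacity at least $T$ is
always active. Put $c=\infty$ on $H$ and $c=\capacity$ elsewhere. We first give
each node outside $H$ a short list of permissible activity patterns. Each node
then picks one pattern at random.

\mypar{Building the lists.}
For each pair $(j,i)$ with $1\le j\le s$ and $1\le i\le2R$, each node
$v\notin H$ with $c(v)>0$ does the following independently. With probability
$1/(2Rs)$, it draws one of the $T/c(v)$ consecutive \emph{blocks} of length
$c(v)$ that partition $[0,T)$, uniformly at random. Let $Z_{\tau,j,i}$ be the
set of nodes whose block for $(j,i)$ contains the slot $\tau$.

For fixed $\tau$ and $j$, these $2R$ sets are distributed as in
Lemma~\ref{lem:sample} with $\kappa=n$. Run the procedure of the lemma for each
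$(\tau,j)$, using fresh random choices, and call its output $Y_{\tau,j}$. With
probability at least $1-Tsn^{-4}$, all the sets
\[ X_{\tau,j}=H\cup Y_{\tau,j}\cup\bigcup_iZ_{\tau,j,i} \]
are connected dominating sets.

Fix $v\notin H$ with $c(v)>0$, and let $b_v=\min\{c(v),b\}$. The expected number
of blocks that $v$ draws is one. Conditioned on all the blocks, the sets
$Y_{\tau,j}$ are independent. They can contain $v$ only if $c(v)<U^2/n$, and in
that case the expected number that do is at most
\[ Ts\cdot\frac{2Rc(v)}n=\frac{Uc(v)}n
   \le\min\Bigl\{c(v),\frac{U^3}{n^2}\Bigr\}\le b_v. \]
For a fixed slot $\tau$, the expected number is at most $2Rsc(v)/n\le U/n\le1$.
By the Chernoff bound, except with probability $n(T+2)2^{-R}$, every such node
$v$ satisfies all of the following:
\begin{itemize}
\item it draws at most $R$ blocks;
\item it lies in at most $Rb_v$ of the sets $Y_{\tau,j}$ in total;
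\item for each $\tau$, it lies in at most $R$ of the sets $Y_{\tau,j}$.
\end{itemize}
Assume that all of these good events occur.

The list of $v$ contains each block that it drew. In addition, we divide the
slots $\tau$ with $v\in\bigcup_jY_{\tau,j}$ into at most $R$ sets of at most
$b_v$ slots, and we add these sets to the list. The list has at most $2R$
patterns. Each pattern consists of at most $b$ intervals, of total length at
most $\capacity(v)$.

\mypar{Choosing from the lists.}
Each node with a non-empty list independently picks a uniformly random pattern.
Fix a slot $\tau$, and let $W=\bigcup_jX_{\tau,j}\setminus H$. The nodes of $W$
are active in this slot independently, each with probability at least $1/(2R)$.
A separator that avoids $H$ meets each of the $s$ sets $X_{\tau,j}$, and a node
of $W$ lies in at most $2R$ of them. The separator therefore contains at least
$s/(2R)=(2R)^4$ nodes of $W$.

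Apply Lemma~\ref{lem:sample} again, with value $\infty$ on $H$, value $1$ on
$W$ and value $0$ elsewhere. Use $(2R)^4$ in place of $\kappa$ and $(2R)^2$ in
place of $U$. Only the nodes of value zero are small, so $Y$ is empty by (a).
The union of the $2R$ random sets contains each node of $W$ independently with
probability at most $1/(2R)$. We can therefore couple this union to be a subset
of the nodes active in slot $\tau$. A superset of a CDS is a CDS, so the active
nodes form a CDS with probability at least $1-n^{-4}$.

Over all stages and slots, the failure probability is at most
$(Ts+T)n^{-4}+n(T+2)2^{-R}\le1/n$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

We first show that the tradeoff of Section~\ref{sec:general} is essentially
optimal. In our example, a relay with a large battery is useful only while one
of its many short-lived neighbors is active. We choose the neighborhoods at
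random, so that they cannot all be concentrated in time.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put
\[ L=2\lceil\log_2(br)\rceil,\qquad m=brL,\qquad k=mr^2,\qquad T=17mr. \]
Then $b\le m$, $T+1\le k$ and $\log_2k\le2.5L$.

The graph has $k$ \emph{points} of capacity one, and $m$ groups of $r^2$
\emph{relays} of capacity $6m$. A root is adjacent to all the points. For each
group there is a terminal adjacent to all the relays of that group. The root
and the terminals have capacity $k$. Finally, each point is joined to one
uniformly random relay in each group, with all choices independent. There are
$n=2k+m+1=\Theta(br^3\ln(br))$ nodes.

A relay is adjacent to $m$ points in expectation. So, except with probability
$k2^{-6m}<1/2$, every relay is adjacent to at most $6m$ points. In this event we
form a CDS for each point, consisting of the point, its relays, the root and
all the terminals. These $k$ sets respect the capacities. Since the points form
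a separator, the minimum capacity of a separator is exactly $k$.

Divide $[0,T)$ into unit slots. A \emph{configuration} consists of two things:
\begin{itemize}
\item a partial map $\phi$ from points to slots, with at most $3k/T$ points
mapped to each slot;
\item for each relay $u$, a set $I(u)$ of at most $8m$ slots that is a union of
at most $b$ runs of consecutive slots.
\end{itemize}
Its \emph{score} is the number of edges between a point $v$ and a relay $u$ for
which $\phi(v)\in I(u)$. For a fixed configuration, the score is a sum of
independent indicators, one for each point and group. Its expectation is at
most
\[ k\cdot8m\cdot\frac{3k}T\cdot\frac1{r^2}=\frac{24}{17}m^2r
   \le\frac16\cdot\frac{mT}2. \]
The score therefore reaches $mT/2=8.5\,bkL$ with probability at most
$2^{-8.5bkL}$. There are at most $(T+1)^{k+2bk}\le k^{3bk}\le2^{7.5bkL}$
configurations. Hence we can fix a graph that satisfies the degree bound above
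and in which every configuration has score less than $mT/2$.

Suppose that this graph has a schedule with $b$ activations and lifetime $T$.
At each time, every group has an active relay adjacent to an active point.
Otherwise the inactive points and the inactive relays of the group would
separate its terminal from the root, contrary to
Proposition~\ref{prop:blocker}.

Let $I(u)$ be the set of slots that meet $J(u)$. It has at most $6m+2b\le8m$
slots, in at most $b$ runs. Let $\Lambda\subseteq[0,T)$ be the set of times at
which at most $2k/T$ points are active. The points have total capacity $k$, so
$\Lambda$ has measure at least $T/2$. For a point $v$ and a slot $\tau$, let
$y(v,\tau)$ be the measure of $J(v)\cap\Lambda\cap\tau$. Then
\[ \sum_\tau y(v,\tau)\le1,\qquad
   \sum_vy(v,\tau)\le\lceil2k/T\rceil,\qquad
   \sum_{vu}\ \sum_{\tau\in I(u)}y(v,\tau)\ge\frac{mT}2, \]
where the last outer sum ranges over the edges between a point $v$ and a relay
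$u$. Together with $y\ge0$, the first two families of inequalities define a
bipartite assignment polytope, whose vertices are integral. One of its vertices
satisfies the third inequality. Since $\lceil2k/T\rceil\le3k/T$, this vertex
gives a configuration of score at least $mT/2$, a contradiction.
\end{proof}

The remaining direction of Theorem~\ref{thm:dichotomy} follows from the usual
set cover example. It holds even when switching is unrestricted.

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Proposition~\ref{prop:topological} and Theorem~\ref{thm:sparse} show that (ii)
implies (i), with $c=\Omega(h^{-8})$.

If (ii) fails, then $\sG$ contains a subdivision of every graph. For an integer
$k\ge1$, take a set $P$ of $2k$ nodes. For each $S\subseteq P$ of size $k$, and
also for $S=P$, add a node $t_S$ with neighborhood $S$. Choose a subdivision of
this graph in $\sG$. Give capacity one to the nodes of $P$ and capacity $k$ to
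all other nodes. Deleting fewer than $k$ nodes of $P$ leaves the graph
connected, whereas each $k$-subset $S$ separates $t_S$ from $t_P$. The minimum
capacity of a separator is thus $k$. A CDS meets every $k$-subset of $P$, so it
contains more than half of $P$. Every schedule therefore has lifetime less than
two.
\end{proof}

We conclude by showing that a large cut between given terminals is not enough,
even when a minor is excluded. The construction loses a small fraction at each
of many scales, much like the planar set of Vitushkin, Ivanov and Melnikov
\cite{Keleti}.

\begin{prop}\label{prop:steiner}
For every $\varepsilon>0$, there is a node-capacitated graph of treewidth at
most three, with non-adjacent terminals $s$ and $t$, that has the following
properties. Every set of other nodes that separates $s$ from $t$ has capacity
at least one. Yet if $s$ and $t$ are always active and every other node is
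activated at most once, then an active path joins $s$ and $t$ for a total time
of at most $\varepsilon$.
\end{prop}
\begin{proof}
Fix a complete binary tree of depth $a$ with $q$ edges, where
$(6a+3)/q\le\varepsilon$. We build networks $N_0,N_1,\dots$, each of which
carries a unit flow between its terminals within the node capacities. Let $N_0$
be a path with one inner node, of capacity one. To obtain $N_{i+1}$, replace
each edge of the tree by a copy of $N_i$ whose terminals are the ends of that
edge. Give each tree node a capacity equal to its degree in the tree. Join a
new terminal $s$ to one color class of the tree, and a new terminal $t$ to the
other. This network carries $q$ units of flow, one through each copy. Finally,
divide all capacities by $q$.

A tree with two additional universal nodes has treewidth at most three, and
gluing graphs along an edge preserves this bound. By induction, $N_i$ has
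treewidth at most three even after its terminals are joined by an edge.

Let $\beta_i$ be the supremum of the total connected time in $N_i$, so that
$\beta_0=1$. Consider a schedule for $N_{i+1}$ before the division by $q$.
Every path from $s$ to $t$ traverses a copy of $N_i$. If some copy is never
traversed by an active path, the total connected time is at most
$(q-1)\beta_i$. Otherwise, adjacent tree nodes have intersecting intervals.
These intervals have length at most three, so all of them lie in a window of
length $3(2a+1)$. Therefore
\[ \beta_{i+1}\le\max\{(1-1/q)\beta_i,\ (6a+3)/q\}, \]
and $\beta_i\le\varepsilon$ for large $i$.
\end{proof}

\begin{remark}
We have not optimized the dependence on $d$ in Theorem~\ref{thm:sparse} or the
power of the logarithm in Theorem~\ref{thm:general}. Since the lifetime is at
most $k$, Theorem~\ref{thm:minor} gives a constant factor approximation for the
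maximum non-preemptive lifetime in every proper minor-closed family.
Theorem~\ref{thm:lower} compares schedules with the preemptive optimum. It does
not rule out a better approximation of the non-preemptive optimum itself in
general graphs.
\end{remark}

\end{document}
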